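\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L_j}
\newcommand{\cB}{\mathcal B}
\newcommand{\K}{\mathsf K}
\newcommand{\J}{\mathsf J}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The cost of low-mode controllability of the KdV and Kawahara equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the KdV and Kawahara equations on the torus, forced in the first two harmonics. We ask how large the force must be to steer, in a fixed time, any mean-zero state in a ball of $H^r$, $r>2$, to within $\eps$ in $H^s$, $0\le s<r$, of any other. For KdV the answer is $\eps^{-2/(r-s)+o(1)}$, in every $L^p$ norm in time. For the Kawahara equation the cost lies between $\eps^{-28/(13(r-s))+o(1)}$ and $\eps^{-4/(r-s)+o(1)}$, and the upper exponent is sharp among trajectories whose $H^2$ norm stays below $\eps^{-2/(r-s)}$. Thus the cost depends on the order of dispersion, although the linear test for controllability does not. The upper bounds come from a linear test that keeps the dispersion and uses its resonances. The lower bound for KdV comes from localizing the trace identities of scattering theory.
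\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model description}
Let $\T=\R/2\pi\mathbb Z$, $\cL=(-1)^{j+1}\partial_x^{2j+1}$ and $\cB(u)=\frac12\partial_x(u^2)$. We study real solutions of
\begin{equation}\label{eq}
\partial_tu+\cL u+\cB(u)=\eta,\qquad u(0)=u^0,\qquad (t,x)\in(0,T)\times\T .
\end{equation}
This is the Korteweg--de Vries (KdV) equation when $j=1$ and the Kawahara equation when $j=2$. A \emph{control} is a function $\eta\in L^\infty((0,T);\cH)$, where
\[
\cH=\operatorname{span}\{\sin x,\cos x,\sin2x,\cos2x\}.
\]

\subsection{The control problem}
Equation \eqref{eq} is approximately controllable \cite{Chen,AM}. Mondal \cite{Mon} gave a proof by a linear test. It produces an $\cH$-valued control that is affine in the initial and target states, with a linear part that is the same for $j=1$ and $j=2$. The dispersion disappears from that construction because the control acts very fast, and hence is very large. This suggests a question: \emph{how large does the control really have to be, and does the answer depend on the order of dispersion?}

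\subsection{Function spaces}
All states are real and have mean zero. For $u=\sum_{k\ne0}u_ke^{ikx}$ and $s\in\R$ we put $\|u\|_s^2=\sum_{k\ge1}k^{2s}|u_k|^2$. The corresponding space is $H^s_0$, and $\mathbb B_s(M)$ is its closed ball of radius $M$. The projections on $|k|\le N$ and $|k|>N$ are $P_{\le N}$ and $P_{>N}$, and $|\cdot|$ is a fixed norm on $\cH$.

\subsection{Main result}
Fix $T,M>0$, $p\in[1,\infty]$, and real numbers $r>2$ and $0\le s<r$.

\begin{definition}
The \emph{cost} of accuracy $\eps$ is
\[
\mathcal C_j(\eps)=\sup_{u^0,u^1\in\mathbb B_r(M)}\ \inf\big\{\|\eta\|_{L^p(0,T)}:\ \|u(T)-u^1\|_s\le\eps\big\}.
\]
The \emph{constrained cost} $\mathcal C_j^\flat(\eps)\ge\mathcal C_j(\eps)$ is defined in the same way, with the additional requirement $\sup_t\|u(t)\|_2\le\eps^{-2/(r-s)}$.
\end{definition}

\begin{theorem}\label{main}
For every $\alpha>0$ and all sufficiently small $\eps>0$, the following hold.
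\begin{enumerate}
\item[(i)] $\mathcal C_j(\eps)\le \mathcal C^\flat_j(\eps)\le\eps^{-\frac{2j}{r-s}-\alpha}$ for $j=1,2$.
\item[(ii)] $\mathcal C_1(\eps)\ge\eps^{-\frac{2}{r-s}+\alpha}$.
\item[(iii)] $\mathcal C_2(\eps)\ge\eps^{-\frac{28}{13(r-s)}+\alpha}$ and $\mathcal C^\flat_2(\eps)\ge\eps^{-\frac{4}{r-s}+\alpha}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For $r>2$, $0\le s<r$, and any $T$, $M$, $p$ as above,
\[
\lim_{\eps\to0}\frac{\log\mathcal C_1(\eps)}{\log(1/\eps)}=\frac2{r-s}<\liminf_{\eps\to0}\frac{\log\mathcal C_2(\eps)}{\log(1/\eps)}.
\]
\end{corollary}

For KdV in the setting of \cite{Mon}, where $r=s+3$ and $p=2$, the cost is therefore $\eps^{-2/3+o(1)}$.

\subsection{Main contributions}
Accuracy $\eps$ requires access to the frequencies up to $N=\eps^{-1/(r-s)}$. For KdV, the theorem says that this access costs $N^{2+o(1)}$, which is the order of the group velocity at frequency $N$. The exponent does not depend on the control time, on the size of the data or on $p$. The lower bounds remain valid, with the same proofs, for any fixed finite-dimensional space of mean-zero trigonometric polynomials, so adding modes to $\cH$ does not change the exponent.

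We do not determine the exponent of the unconstrained Kawahara cost. Also, the controls in (i) are not affine in the data.

\subsection{Literature}
Controllability by finitely many Fourier modes goes back to Agrachev and Sarychev \cite{AS}. The linear test is due to Nersesyan \cite{Ner}. It rests on the return method \cite{Cor}, which Chapouly \cite{Chap} applied to KdV. These results, those of \cite{Chen,AM,Mon}, and the recent extensions \cite{Zhao,BDP} are qualitative. Shirikyan \cite{Shi} used entropy to exclude exact controllability of the Euler equations by such forces. Costs have been estimated for linear KdV equations with boundary controls \cite{Lis,KX}, and sharp cost--accuracy rates are known for the linear wave equation with point sources \cite{AmS}. We know of no earlier sharp cost exponent for the global control of a nonlinear dispersive equation by low modes.

\subsection{Methodology}
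We linearize around a trajectory in the first harmonic, as in \cite{Mon}, but we keep the dispersion. In $H^{-1/2}_0$ the result is a Schr\"odinger equation on the ladder of Fourier modes. We empty this ladder from the top by two-level rotations, following an idea of Law and Eberly \cite{LE}; see \cite{Cham} for the underlying averaging.

For KdV the resonances are so close that performing these rotations one by one takes too long. We therefore first perform many of them in parallel, which leaves few modes occupied. We then carry those modes down in an accelerating potential well. This is a form of autoresonance \cite{AMT}, related to chirped adiabatic control \cite{LSR}, and we justify it by a standard superadiabatic expansion \cite{Nen}. The lowest modes are treated by the dispersionless test, which we solve explicitly with M\"obius transformations. An iteration over frequency scales removes the nonlinearity.

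The lower bounds are estimates of Sobolev norms by the impulse $\int|\eta|\,dt$. The usual estimates by conserved quantities (see e.g.\ \cite{Mol}) involve the $L^2$ norm as a parameter. They do not suffice for (ii), since a KdV soliton of $L^2$ norm $I$ has frequency $I^{2/3}$, and we need $I^{1/2}$. We use instead the positivity of every second conservation law on the line. For the Kawahara equation we use multilinear corrections as in \cite{CKSTT}.

\subsection{Structure of the paper}
Section~\ref{s2} contains preliminaries. Sections~\ref{s3} and~\ref{s4} treat the linear test without and with dispersion, and Section~\ref{s5} passes to the nonlinear equation. Section~\ref{s6} bounds the effect of a given impulse. Theorem~\ref{main} is proved in Section~\ref{s7}.

\section{Existence and properties}\label{s2}

We use the following standard consequence of the energy method \cite{BS} and of the conservation laws that control $H^2$. For $r\ge2$, equation \eqref{eq} has a unique solution in $C([0,T];H^r_0)$. It depends continuously on $u^0$ and is bounded in terms of $T$, $\|u^0\|_r$ and $\|\eta\|_{L^1}$. Energy estimates may thus be proved for smooth solutions. The equation is \emph{reversible}: $u(T-t,-x)$ solves it with the control $-\eta(T-t,-x)$.

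\subsection{Modified energies}
Put $\omega(k)=k^{2j+1}$. For a symmetric function $\sigma$ on the hyperplane $k_1+\dots+k_n=0$, let $\Phi_n(\sigma)=\sum\sigma(k)u_{k_1}\cdots u_{k_n}$. When $\eta=0$,
\begin{equation}\label{multi}
\frac d{dt}\Phi_n(\sigma_n)=i\Phi_n\Big(\sigma_n\sum_l\omega(k_l)\Big)-i\Phi_{n+1}(\tilde\sigma_{n+1}),
\end{equation}
where $\tilde\sigma_{n+1}$ is the symmetrization of $\frac n2(k_n+k_{n+1})\sigma_n(k_1,\dots,k_{n-1},k_n+k_{n+1})$. The choice $\sigma_{n+1}=\tilde\sigma_{n+1}/\sum\omega(k_l)$ cancels the last term. In estimates we order the frequencies so that $|k_1|\ge|k_2|\ge\cdots$; then $|k_1|\asymp|k_2|$.

\begin{lemma}\label{conf}
Let $r\ge2$ and $\delta,T>0$. There is $C_*\ge1$ such that the following holds for all large $\Lambda$. If $u$ solves \eqref{eq} on $[0,t_1]\subset[0,T]$ and
\[
\|u^0\|_r\le1,\qquad\int_0^{t_1}|\eta|\,dt\le\Lambda^{2j},\qquad\sup_t\|u(t)\|_1\le\Lambda^{1/2},
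\]
then $\|P_{>\Lambda^{1+\delta}}u(t)\|_r\le C_*$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Fix $A\ge\max\{3,r(1+\delta)/\delta\}$, and put
\[
\mu(k)=\min\{(|k|/\Lambda)^A,|k|^r\},\qquad E=\sum_{k\ge1}\mu(k)^2|u_k|^2=\Phi_2(\mu^2/2).
\]
Then $E(0)\le1$, and $\mu(k)=|k|^r$ for $|k|\ge\Lambda^{1+\delta}$. For $k>0$, the function $\mu(k)/k^j$ is nondecreasing and $|\mu'|\lesssim\mu/k$. Splitting at $k=\Lambda$ gives
\[
\sum_{k\ge1}\mu(k)^2k^{-l}|u_k|^2\le\Lambda^{-l}\big(E+\Lambda^{-2}\|u\|_1^2\big)\le\Lambda^{-l}(E+1),\qquad0\le l\le4 .
\]
We have $\tilde\sigma_3=-\frac16\sum k_l\mu(k_l)^2=O(|k_3|\mu(k_1)^2)$ and $|\sum\omega(k_l)|\asymp|k_3||k_1|^{2j}$. Hence
\[
|\sigma_3|\lesssim\mu(k_1)^2|k_1|^{-2j},\qquad|\tilde\sigma_4|\lesssim\mu(k_1)^2|k_1|^{1-2j}.
\]
Since $\sum|u_k|\lesssim\Lambda^{1/2}$, the quantity $F=1+E+\Phi_3(\sigma_3)$ is comparable to $1+E$, and $|\Phi_4(\tilde\sigma_4)|\lesssim\Lambda^{2-2j}F\le F$. The force contributes $O(|\eta|\Lambda^{-2A}\|u\|_0)$ to the derivative of $E$, and $O(|\eta|\Lambda^{-2j}F)$ to that of $\Phi_3(\sigma_3)$. Thus $F'\lesssim(1+\Lambda^{-2j}|\eta|)F$, and Gronwall's inequality concludes the proof.
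\end{proof}

\subsection{The linear test}
Given complex functions $a,f\in C_c^\infty(0,T)$, set
\begin{equation}\label{ansatz}
w=-(ae^{ix}+\bar ae^{-ix}),\qquad g=fe^{ix}+\bar fe^{-ix},\qquad\eta=\partial_tw+\cL w+\cB(w)+g .
\end{equation}
Then $\eta$ takes values in $\cH$, and $|\eta|\lesssim|a'|+|a|+|a|^2+|f|$. The function $v=u-w$ solves
\begin{equation}\label{veq}
\partial_tv+\cL v+\partial_x(wv)+\cB(v)=g .
\end{equation}
We identify $H_0^{-1/2}$ isometrically with $\ell^2(\{1,2,\dots\})$ by $z_k=v_k/\sqrt k$. On the canonical basis of $\ell^2$, let $\K e_k=ke_k$ and $\J e_k=\beta_ke_{k+1}$, where $\beta_k=\sqrt{k(k+1)}$. Without the term $\cB(v)$, equation \eqref{veq} becomes
\begin{equation}\label{ladder}
z'=i\big(\omega(\K)+a\J+\bar a\J^*\big)z+fe_1 .
\end{equation}
Its homogeneous propagator $U_a$ is unitary on $\ell^2$ and preserves every Sobolev space.

We also record a stability estimate. If $\partial_td+\cL d+\partial_x(bd)=0$, then
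\begin{equation}\label{stab}
\Big|\frac d{dt}\|d\|_{-1/2}^2\Big|\lesssim\|P_{>1}b\|_2\,\|d\|_{-1/2}^2 .
\end{equation}
Indeed, the derivative is a constant multiple of $\sum_{k+l+m=0}(\operatorname{sgn}k+\operatorname{sgn}l)d_kd_lb_m$. In each nonzero term, $|m|=|k|+|l|\ge2\sqrt{|kl|}$.

\section{The transport equation and M\"obius transformations}\label{s3}

Without dispersion, \eqref{ladder} is the linearized Burgers equation of \cite{Mon}:
\begin{equation}\label{transport}
z'=i(a\J+\bar a\J^*)z+fe_1 .
\end{equation}

\begin{lemma}\label{mob}
For each integer $n\ge2$ there is $a\in C_c^\infty(0,1)$, with $|a|\lesssim n$ and $|a'|\lesssim n^2$, that has the following property. For every $z^0\in\ell^2$ there is $f\in C_c^\infty(0,1)$, with $|f|\lesssim n^2\|z^0\|$, such that the solution of \eqref{transport} issued from $z^0$ satisfies $z(1)=P_{>n}z^0$. If $z^0=P_{\le n}z^0$, then moreover $\|\K^5z(t)\|\le n^{C_1}\|z^0\|$, with an absolute constant $C_1$.
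\end{lemma}

\begin{proof}
Modulo functions of $t$ alone, the holomorphic function $Z(t,\zeta)=\sum z_kk^{-1/2}\zeta^k$ satisfies
\[
\partial_tZ=i(a\zeta^2+\bar a)\partial_\zeta Z+f\zeta .
\]
Given a smooth path $b(t)$ in the unit disc with $b(0)=0$, define $\varphi$, $a$ and $m_t$ by $\varphi(0)=0$ and
\[
\varphi'=-\frac{2\operatorname{Im}(b'\bar b)}{1-|b|^2},\qquad a=\frac{i\bar b'e^{i\varphi}}{1-|b|^2},\qquad m_t(\zeta)=\frac{e^{i\varphi}\zeta+b}{1+\bar be^{i\varphi}\zeta}.
\]
Direct differentiation gives $\partial_tm_t=i(a\zeta^2+\bar a)\partial_\zeta m_t$. So, writing $Z(t,\zeta)=Y(t,m_t(\zeta))$, we get $\partial_tY=f\,m_t^{-1}$ modulo constants. For the Taylor coefficients of $Y$ this means
\[
Y_k'=fe^{-i\varphi}(1-|b|^2)\,\bar b^{\,k-1},\qquad k\ge1 .
\]
Let $\rho=1-1/n$ and $b=\rho b_0$, where $b_0$ is a fixed smooth path in the closed disc, constant near $t=0$. It goes from $0$ to $1$, runs once around the circle as $e^{i\theta(t)}$, and then retraces itself, so that $b_0(1-t)=b_0(t)$. Then $m_1$ is the identity. During the first loop put
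\[
f=-\frac{e^{i\varphi}\theta'}{2\pi(1-\rho^2)}\sum_{k\le n}z_k^0k^{-1/2}\rho^{1-k}e^{i(k-1)\theta},
\]
where $\theta'$ vanishes near the ends of the loop. Put $f=0$ at all other times. By orthogonality, $Y_k(1)=0$ for $k\le n$ and $Y_k(1)=Y_k(0)$ for $k>n$.

The bounds on $a$ and $f$ follow from the formulas, since $\rho^{1-k}\le e$ for $k\le n$. If $z^0=P_{\le n}z^0$, then $|Y_k(t)|\lesssim n^2\rho^k\|z^0\|$. So each derivative of $Y$, and also of $m_t$, is polynomially bounded in $n$ on the unit circle. This gives the last assertion.
\end{proof}

\begin{corollary}\label{small}
Let $2<r'<r$ and $T,M,\eps_0>0$. There is $C$ such that every $u^0\in\mathbb B_r(M)$ can be steered by \eqref{eq} into $\mathbb B_{r'}(\eps_0)$ at time $T$, by a control with $|\eta|\le C$.
\end{corollary}

\begin{proof}
The free flow is continuous at $0$ in $H^{r'}_0$. It therefore suffices to reach an arbitrarily small ball at some time $\tau\le T$.

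Fix $n$ large, and take $a,f$ from Lemma~\ref{mob} for the datum $u^0$, with the corresponding $w,g$. Use $\tau^{-1}a(t/\tau)$ and $\tau^{-1}f(t/\tau)$ in \eqref{ansatz}. In the time variable $t/\tau$, equation \eqref{veq} reads
\[
\partial_tv+\partial_x(wv)+\tau(\cL v+\cB(v))=g.
\]
The $H^r$ energy estimate bounds $v$ on $[0,1]$, uniformly in $u^0$ and in small $\tau$. Hence $v$ differs from the solution of \eqref{transport} by $O(\tau)$ in $H^{r-5}$. By interpolation, $\|u(\tau)\|_{r'}\le Mn^{r'-r}+o(1)$ as $\tau\to0$, uniformly in $u^0$.
\end{proof}

\section{The linear test with dispersion}\label{s4}

In this section $n$ is a large integer, $\delta\in(0,1/50)$ is fixed, and
\[
B=\lfloor n^{2/5}\rfloor,\qquad L=n^{\delta/5},\qquad R=\lceil L^5\rceil,\qquad\Omega_k=\omega(k+1)-\omega(k).
\]
The \emph{bond} $p$ joins the indices $p$ and $p+1$. The operator $E_p$ sends $e_p$ to $e_{p+1}$ and the other basis vectors to $0$.

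\subsection{Resonant rotations}
Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$.

\begin{lemma}\label{gate}
Let $\Gamma\subset[n,3n]$ be a set of integers with mutual distances at least $B$. Let $\zeta_p\in\mathbb C$ with $|\zeta_p|\le\pi/2$, and suppose that $h:=(\tau n^{2j-1})^{-1}\le1$. The pulse
\[
a=\sum_{p\in\Gamma}a_p,\qquad a_p(t)=\tau^{-1}\chi(t/\tau)\,\zeta_p\beta_p^{-1}e^{i\Omega_pt},
\]
satisfies $|a|+n^{-2j}|a'|\lesssim\#\Gamma/(n\tau)$ and
\[
\Big\|U_a(\tau)-e^{i\tau\omega(\K)}\exp\Big(i\sum_{p\in\Gamma}(\zeta_pE_p+\bar\zeta_pE_p^*)\Big)\Big\|\lesssim h .
\]
\end{lemma}

We call such a pulse a \emph{gate}. For a given vector, $\zeta_p$ can be chosen so that the exponential moves the whole content of the bond $p$ to either one of its ends.

\begin{proof}
The bounds on $a$ are clear. For a sequence $(c_l)$, let $[c]$ be the operator $\sum_lc_l\beta_le^{-i\Omega_lt}E_l$ plus its adjoint. Then $y=e^{-it\omega(\K)}z$ solves $y'=iVy$ with $V=[a]$. We first remove the action of each $a_p$ far from $p$. Put $\rho(d)=\min\{1,d^2/B^2\}$ and
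\[
S=[s],\qquad s_l=\sum_{p\in\Gamma\setminus\{l\}}\frac{a_p\,\rho(l-p)}{i(\Omega_p-\Omega_l)} .
\]
The quotient $(\Omega_l-\Omega_p)/(l-p)$ is a polynomial in $l,p$ with positive coefficients, of size $(l+n)^{2j-1}$. Hence
\[
|s_l|\lesssim\frac{(l+n)^{1-2j}}{n\tau}\sum_p\frac1{B+|l-p|},\qquad|s_{l+1}-s_l|\lesssim\frac{(l+n)^{1-2j}}{n\tau}\sum_p\frac1{(B+|l-p|)^2}.
\]
The first sum is $O(1)$. The second is $O(B^{-2})$, and it is $O(nB^{-1}l^{-2})$ for $l\ge6n$. Thus
\[
l|s_l|\lesssim h,\qquad l^2|s_{l+1}-s_l|\lesssim hnB^{-2},
\]
and in particular $\|S\|\lesssim h$.

The commutator $[S,V]$ has entries only on the diagonal and at distance two from it. They are bounded by $C|a|\sup_l(l^2|s_{l+1}-s_l|+l|s_l|)$. Since $|a|\lesssim(B\tau)^{-1}$ and $B^3\ge n$, we get $\|[S,V]\|\lesssim h/\tau$. Moreover,
\[
V-S'=W+O(h/\tau),\qquad W=\Big[\sum_pa_p(1-\rho(l-p))\Big],\qquad\|W\|\lesssim1/\tau,
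\]
because at most two values of $p$ contribute to each bond in $W$.

The vector $\tilde y=e^{-iS}y$ equals $y$ at $t=0$ and $t=\tau$. It solves $\tilde y'=i\tilde V\tilde y$ with
\[
\tilde V=e^{-iS}Ve^{iS}-\int_0^1e^{-i\theta S}S'e^{i\theta S}\,d\theta .
\]
Here $\|\tilde V-(V-S')\|\lesssim\|[S,V]\|+\|S\|\|V-S'\|\lesssim h/\tau$. So we may replace $\tilde V$ by $W$, with an error $O(h)$ in the propagator.

Finally, let $W_0=\tau^{-1}\chi(t/\tau)\sum_p(\zeta_pE_p+\bar\zeta_pE_p^*)$. Each term of $W-W_0$ oscillates at a frequency $\gtrsim n^{2j-1}$, so $\|\int_0^t(W-W_0)\|\lesssim h$. We also have $\int_0^\tau(\|W\|+\|W_0\|)\lesssim1$. An integration by parts in Duhamel's formula shows that the propagators of $W$ and $W_0$ differ by $O(h)$.
\end{proof}

\subsection{Fast transport of one mode}
We write $y\simeq y'$ if $\|y-e^{i\phi}y'\|=O(n^{-\infty})$ for some real $\phi$. The next lemma is the usual superadiabatic expansion (cf.\ \cite{Nen}), in the uniform version that we need.

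\begin{lemma}\label{adia}
Let $D(t)$ and $V(t)$, $0\le t\le\tau$, be self-adjoint. Suppose that the unit vector $\psi(t)$ spans $\ker D(t)$, and let $S(t)$ be the inverse of $D(t)$ on $\psi(t)^\perp$, extended by zero. Assume that $\psi'$ and $V$ vanish near $t=0$ and $t=\tau$. Assume also that, for some $0<\nu\le G$ and all $\ell\ge0$,
\[
\|\psi^{(\ell)}\|\lesssim_\ell\nu^\ell,\qquad\|V^{(\ell)}\|\lesssim_\ell\nu^{\ell+1},\qquad\|S^{(\ell)}\|\lesssim_\ell\nu^\ell/G .
\]
Then for every $P$ there are a vector $Y(t)$ and a scalar $\vartheta(t)$ such that $Y=\psi$ near the endpoints, and
\[
\|Y-\psi\|\lesssim_P\nu/G,\qquad\|(D+V+i\partial_t-\vartheta)Y\|\lesssim_P\nu(\nu/G)^P .
\]
If $D$ is diagonal, $V$ is tridiagonal and $\psi=e_l$, then $Y$ is supported in $|k-l|\le P$.
\end{lemma}

\begin{proof}
Put $\mathcal M=V+i\partial_t$ and $Y_0=\psi$, and define
\[
\vartheta_m=\langle\mathcal MY_m,\psi\rangle,\qquad Y_{m+1}=-S\Big(\mathcal MY_m-\sum_{q=0}^m\vartheta_qY_{m-q}\Big).
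\]
The expression in parentheses is orthogonal to $\psi$. By induction, $\|Y_m^{(\ell)}\|\lesssim\nu^\ell(\nu/G)^m$ and $|\vartheta_m^{(\ell)}|\lesssim\nu^{\ell+1}(\nu/G)^m$. Take $Y=\sum_{m\le P}Y_m$ and $\vartheta=\sum_{m\le P}\vartheta_m$. The residual is $\mathcal MY_P$ minus the products $\vartheta_qY_m$ with $q,m\le P$ and $q+m\ge P$. The remaining assertions are read off from the recursion.
\end{proof}

The vector $y=e^{i\int\vartheta}Y$ solves $y'=i(D+V)y$ up to an error $O(\nu(\nu/G)^P\|y\|)$. Suppose that $\nu/G\lesssim1/L$ and $\nu\tau\le n^2$. As $P$ is arbitrary, unitarity and Gronwall's inequality show that the propagator sends $\psi(0)$ to a vector $\simeq\psi(\tau)$.

\begin{lemma}\label{carry}
Let $j=1$.
\begin{enumerate}
\item[(a)] For integers $n\le p<q\le3n$ there is a smooth, compactly supported pulse $a$ of duration $O(L^5/n+(q-p)/(nL))$, with $|a|+n^{-2}|a'|\lesssim L^4$, such that $U_ae_q\simeq e_p$. Moreover, $U_ae_l\simeq e_l$ for all $l\le3n$ at distance at least $R$ from $[p,q]$.
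\item[(b)] A gate on a single bond $p$, of duration $\tau\in[1/n,1]$, satisfies $U_ae_l\simeq e_l$ for all $l\le3n$ with $|l-p|\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a=Ae^{iX}$ with $A$ real, then $y=e^{-iX\K}z$ solves
\begin{equation}\label{frame}
y'=i\big(\K^3-X'\K+A(\J+\J^*)\big)y .
\end{equation}
For (a) we take $X'=3\kappa(t)^2$ and proceed in three stages.
\begin{enumerate}
\item With $\kappa=q$, raise $A$ from $0$ to $L^4$ in time $L^5/n$.
\item With $A=L^4$, move $\kappa$ from $q$ to $p$ in time $(q-p)/(nL)$.
\item With $\kappa=p$, lower $A$ to $0$ in time $L^5/n$.
\end{enumerate}
Each change follows a fixed smooth monotone profile that is constant near its ends. Thus $|A^{(\ell)}|\lesssim(n/L)^\ell$ and $|\kappa^{(\ell)}|\lesssim(nL)^\ell$ for $\ell\ge1$. Up to a scalar, the operator in \eqref{frame} is
\[
H=Q+A(\J+\J^*),\qquad Q=(\K-\kappa)^2(\K+2\kappa).
\]

\emph{The spectral gap.} We compare $H/3\kappa$ with the operator on $\ell^2(\mathbb Z)$ that has diagonal entries $(k-\kappa)^2$ and adjacent entries $A/3$. This is the Mathieu operator $(-i\partial_x-\kappa)^2+\frac{2A}3\cos x$ on $\T$.

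The two lowest eigenvalues of both operators are $O(1+A)$, by test vectors and row sums. The corresponding eigenvectors therefore satisfy
\[
(k-\kappa)^2|\psi_k|\lesssim(1+A)(|\psi_{k-1}|+|\psi_k|+|\psi_{k+1}|).
\]
By induction, $\||k-\kappa|^m\psi\|\lesssim_m(1+A)^{m/2}$. Since $A\le n^{1/4}$, these vectors are $O(n^{-\infty})$ outside $|k-\kappa|\le n^{1/4}$, with any polynomial weight. Inside this window the two matrices differ by $o(1)$. By the min--max principle, so do their two lowest eigenvalues.

As $A\to\infty$, the first gap of the Mathieu operator is asymptotic to $2\sqrt{A/3}$, uniformly in $\kappa$, by the harmonic approximation. For integer $\kappa$ this gap is positive and continuous in $A\ge0$. Hence the lowest eigenvalue $\lambda$ of $H$ is simple, with a gap at least $G$, where $G\asymp n$ in stages 1 and 3, and $G\asymp nL^2$ in stage 2.

\emph{The carried mode.} We have $\|\K y\|\lesssim n\|y\|+n^{-2}\|Qy\|$ and $|\lambda|\lesssim n(1+A)$. It follows that
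\[
\|Qy\|\lesssim\|(H-\lambda)y\|+n(1+A)\|y\|,\qquad\|\K y\|+\|(\J+\J^*)y\|\lesssim\|(H-\lambda)y\|+n\|y\| .
\]
In stage 2 we use in addition
\[
\partial_\kappa H=-6\kappa(\K-\kappa),\qquad n|\K-\kappa|\le n\sqrt A+Q/\sqrt A.
\]
In every stage, then, $H$ is a polynomial in the one parameter that varies, and each of its derivatives $\dot H$ in that parameter satisfies $\|\dot Hy\|\lesssim\|(H-\lambda)y\|+G\|y\|$.

Let $\Pi$ be the ground state projection and $S$ the reduced resolvent. By analytic perturbation theory, $\Pi$ and $GS$ extend boundedly to a complex disc of fixed radius around each value of the parameter. The real normalized ground state satisfies $\psi'=\Pi'\psi$. Cauchy's estimates now give the hypotheses of Lemma~\ref{adia} for $D=H-\lambda$ and $V=0$, with $\nu=n/L$ in stages 1 and 3, and $\nu=nL$ in stage 2. The ground state is $e_q$ at the start and $\pm e_p$ at the end. Therefore $U_ae_q\simeq e_p$.

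\emph{The other modes.} This argument covers both (a) and (b). Fix $P$, and compress \eqref{frame} to the indices $k\ge1$ with $|k-l|\le P+1$. Let $V$ be the off-diagonal part, let $D$ be the diagonal part minus its $l$-th entry, and let $\psi=e_l$.

Since $\Omega_k=3(k+\frac12)^2+\frac14$, the numbers $\Omega_k-X'$ have one sign in this window and are $\gtrsim nR$ in modulus. So the nonzero entries of $D$ are $\gtrsim nR$ in modulus. With $\nu=nL^4$, we have $|A^{(\ell)}|\lesssim L^4\nu^\ell$ for $\ell\ge0$ and $|X^{(\ell+1)}|\lesssim n\nu^\ell$ for $\ell\ge1$. Lemma~\ref{adia} thus applies on the whole pulse, with $G=nR$. The vector $Y$ is supported in $|k-l|\le P$, so it has the same residual in the uncompressed equation. Hence $U_ae_l\simeq e_l$.
\end{proof}

\subsection{Emptying the ladder}

\begin{proposition}\label{halve}
Let $j\in\{1,2\}$, let $n$ be large, and let $z^0$ be supported in $[1,2n]$. There are $\tau\le n^{-\delta/6}$ and $a\in C_c^\infty(0,\tau)$, with $|a|\le n^\delta$ and $|a'|\le n^{2j+\delta}$, such that
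\[
\|P_{>3n/2}U_a(\tau)z^0\|\le n^{-1/20}\|z^0\|.
\]
\end{proposition}

\begin{proof}
Let $\|z^0\|=1$. We follow an ideal unit vector and discard the error after each operation. By unitarity, the discarded errors add up.

For $j=2$, apply gates of duration $1/(nL)$ to the bonds $2n-1,\dots,n$ in turn, each time emptying the upper end. This takes time $1/L$, with $|a|+n^{-4}|a'|\lesssim L$. The total error is $O(L/n)$.

For $j=1$ there are two steps.

\emph{Step 1: parallel rotations.} Consider the blocks $(n+(m-1)B,\,n+mB]$, $1\le m\le\lceil n/B\rceil$. With $B-1$ successive gates, each acting on one bond of every block, move the content of each block to its top index. Give each gate the duration $1/(BL)$. This takes time at most $1/L$, with $|a|+n^{-2}|a'|\lesssim L$. The error is $O(B^2L/n)=O(Ln^{-1/5})$. The ideal vector is now supported in $[1,n]$ and at the \emph{sites} $n+mB$.

\emph{Step 2: merging.} Let $p<q$ be consecutive remaining sites. By Lemma~\ref{carry}(a), carry the content of $q$ to $p+R$. Then apply gates of duration $B/(nL^6)$ to the bonds $p+R-1,\dots,p$, which merge it with the content of $p$.

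By Lemma~\ref{carry}, all other occupied indices only acquire phases, up to $O(n^{-\infty})$. We apply Lemma~\ref{gate} only to the part of the vector carried by the pair. So the error of this merger is
\[
O\big(L^{11}B^{-1}(|z_p|^2+|z_q|^2)^{1/2}\big)+O(n^{-\infty}).
\]
In one \emph{round}, group the remaining sites into disjoint consecutive pairs, with at most one site left over, and merge the pairs one after another. By the Cauchy--Schwarz inequality, the error of a round is
\[
O\big(L^{11}B^{-1}\sqrt{n/B}\,\big)=O(L^{11}n^{-1/10}).
\]
The intervals $[p,q]$ in a round are disjoint, so its duration is
\[
\lesssim\frac1L+\frac nB\Big(\frac{L^5}n+R\,\frac B{nL^6}\Big)\lesssim\frac1L .
\]
After $O(\log n)$ rounds only the site $n+B$ remains. Throughout, $|a|+n^{-2}|a'|\lesssim L^4$. Since $11\delta/5<1/20$, all the stated bounds follow.
\end{proof}

\begin{proposition}\label{linear}
For every $\theta\in(0,1/50)$ there is $\gamma>0$ with the following property. For every $\delta\in(0,\theta)$ there is $\delta'>0$ such that, for all large $N$ and all $z^0$ supported in $[1,N]$, one can find $\tau\le N^{-\delta'}$ and $a,f\in C_c^\infty(0,\tau)$ with
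\[
|a|\le N^\theta,\qquad|a'|\le N^{2j+\delta},\qquad|f|\le N^\theta\|z^0\|,
\]
for which the solution of \eqref{ladder} satisfies
\[
\sup_t\|z(t)\|\le2N^\theta\|z^0\|,\qquad\|z(\tau)\|\le N^{-\gamma}\|z^0\| .
\]
\end{proposition}

\begin{proof}
Rescale the controls of Lemma~\ref{mob} to the time $n^{-C_1-1}$. By Duhamel's formula, the dispersion then causes a relative error at most $1/n$ for data supported in $[1,n]$. The rescaled $|a|$, $|a'|$ and $|f|/\|z^0\|$ are at most $n^{C_2}$, with an absolute constant $C_2\ge1$.

Put $n_0=\lfloor N^{\theta/C_2}\rfloor$. Apply Proposition~\ref{halve} repeatedly, with geometrically decreasing $n$, until the ideal vector is supported in $[1,n_0]$. This takes time $O(n_0^{-\delta/6})$ and causes a relative error $O(n_0^{-1/20})$. Finish with the rescaled controls for $n=n_0$. We may take $\gamma=\theta/(21C_2)$, which does not depend on $\delta$. The bound on $\sup\|z\|$ follows from unitarity and the bound on $f$.
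\end{proof}

\section{Closeness of the nonlinear and linear solutions}\label{s5}

\begin{proposition}\label{local}
Let $r>2$, $T>0$ and $0<\theta<\min\{1/50,(r-2)/6\}$. There are $\eps_0>0$ and a sequence $N_m\to\infty$, with $N_{m+1}\le N_m^{1+\theta}$, such that the following holds. For $u^0,u^1\in\mathbb B_r(\eps_0)$ and $N=N_m$, $m\ge1$, there is a control with
\[
|\eta|\le N^{2j+\theta},\qquad\sup_t\|u(t)\|_2\lesssim N^\theta,\qquad\|u(T)-u^1\|_{s'}\le N^{s'-r+3\theta}\quad(0\le s'\le r).
\]
\end{proposition}

\begin{proof}
Put $\rho=r+\frac12$. Take $\gamma$ from Proposition~\ref{linear}, then $\delta>0$ with $4\delta\rho<\min\{\gamma,\theta/2\}$, and then $C_*$ from Lemma~\ref{conf}. For $N_0$ large, set
\[
N_m=N_0^{(1+4\delta)^m},\qquad\eps_0=N_0^{-\rho}.
\]
We use two facts, valid for $N=N_m$. First, Lemma~\ref{conf} with $\Lambda=N^{1+2\delta}$ shows that, for a solution starting in $\mathbb B_r(1)$,
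\begin{equation}\label{tail}
|\eta|\le N^{2j+2\delta}\ \text{ and }\ \|u\|_2\lesssim N^\theta\ \text{ on }[0,t]\quad\Longrightarrow\quad\|P_{>N_{m+1}}u(t)\|_r\le C_* .
\end{equation}
Second, splitting at the frequency $N_{m+1}$ shows that, for $0\le s'\le r$,
\begin{equation}\label{interp}
\|v\|_{-1/2}\le N^{-\rho+2\theta}\ \text{ and }\ \|P_{>N_{m+1}}v\|_r\le2C_*\quad\Longrightarrow\quad\|v\|_{s'}\le\tfrac12N^{s'-r+3\theta}.
\end{equation}
In that case $\|v\|_2\le\frac12$.

\emph{Step 1: approaching zero.} We construct times $0=t_1<t_2<\cdots$ and a control such that
\begin{equation}\label{ind}
\|u(t_m)\|_{-1/2}\le(C_*+2)N_{m-1}^{-\rho},\qquad\|P_{>N_m}u(t_m)\|_r\le C_* .
\end{equation}
This holds for $m=1$. Given \eqref{ind}, let $N=N_m$ and apply Proposition~\ref{linear} to $P_{\le N}u(t_m)$. Denote the linear solution by $v^{\rm lin}$ and the duration by $t_{m+1}-t_m$. Use the control \eqref{ansatz} on $[t_m,t_{m+1}]$; it satisfies $|\eta|\le N^{2j+2\delta}$. Since $N_{m-1}^{-\rho}\le N^{-\rho+4\delta\rho}$,
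\[
\sup_t\|v^{\rm lin}\|_{-1/2}\le\tfrac14N^{-\rho+2\theta},\qquad\|v^{\rm lin}(t_{m+1})\|_{-1/2}\le N^{-\rho}.
\]
Let $v=u-w$. We make the bootstrap assumption
\[
\|v\|_2\le1,\qquad\|v\|_{-1/2}\le N^{-\rho+2\theta}.
\]
It holds strictly at $t_m$, by \eqref{ind} and \eqref{interp}. As long as it holds, we have $\|u\|_2\lesssim N^\theta$, and by induction this is also true at all earlier times. So \eqref{tail} and \eqref{interp} apply. They give $\|v\|_2\le\frac12$ and
\[
\|\cB(v)\|_{-1/2}\lesssim\|v\|_1\|v\|_{1/2}\le N^{\frac32-2r+6\theta}=o(N^{-\rho}),
\]
because $6\theta<r-2$. Duhamel's formula for the unitary propagator $U_a$ yields
\[
\|v-v^{\rm lin}\|_{-1/2}\le(C_*+1)N^{-\rho}.
\]
This closes the bootstrap and proves \eqref{ind} for $m+1$.

For $N_0$ large, $\sum_mN_m^{-\delta'}\le T/2$. We stop after the stage $N=N_m$, and extend its functions $a,f$ by zero up to the time $T/2$. The estimates are unaffected, since they used only that the duration is at most $T$.

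\emph{Step 2: leaving zero.} Apply Step 1 to $u^1(-x)$ and reverse time. This gives a controlled trajectory $u^*$ on $[T/2,T]$ with $u^*(T)=u^1$ and
\[
\|u^*(T/2)\|_{-1/2}\lesssim N^{-\rho},\qquad\|P_{>1}u^*\|_2\le1,\qquad\|u^*\|_2\lesssim N^\theta,\qquad\|P_{>N_{m+1}}u^*\|_r\le C_* .
\]
Continue $u$ on $[T/2,T]$ with the control of $u^*$. The difference $d=u-u^*$ solves
\[
\partial_td+\cL d+\partial_x\big((u^*+d/2)d\big)=0.
\]
By \eqref{interp}, $\|d(T/2)\|_2\le\frac12$. As long as $\|d\|_2\le1$, estimate \eqref{stab} gives $\|d\|_{-1/2}\lesssim N^{-\rho}$, and \eqref{tail} gives $\|P_{>N_{m+1}}d\|_r\le2C_*$. So \eqref{interp} applies to $d$. It closes the bootstrap and gives the required estimate at time $T$.
\end{proof}

\section{The effect of a given impulse}\label{s6}

In this section $u^0=0$, so that $u$ is smooth in $x$. We put $I=1+\int_0^T|\eta|\,dt$. The $L^2$ estimate gives $\|u(t)\|_0\lesssim I$.

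\subsection{The KdV equation}

\begin{proposition}\label{kdv}
Let $j=1$ and let $m\ge2$ be even. Then $\sup_t\|u(t)\|_{m-1}\le C_mI^{1+m/2}$, with $C_m$ independent of $T$.
\end{proposition}

The function $q=-u/6$ solves $q_t+q_{xxx}-6qq_x=h$, where $h=-\eta/6$. Give $q^{(l)}$ the weight $l+2$. We recall three facts.

First, the unforced equation has conserved quantities $\mathcal E_n=\int\mathfrak e_n$, $n\ge0$. The density $\mathfrak e_n$ is homogeneous of weight $2n+4$. It equals $(q^{(n)})^2$ plus monomials of degree at least three in $q,\dots,q^{(n-1)}$. By Galilean invariance and the uniqueness of these densities, the partial derivative $\partial\mathfrak e_n/\partial q$ is a constant multiple of $\mathfrak e_{n-1}$ plus a total derivative \cite{KMGZ}.

Second, let $\phi\in C_c^\infty(\R)$ be real. Let $\mathsf R(k)$ be the reflection coefficient of $-\partial_x^2+\phi$, and let $-\varkappa_l^2$ be its eigenvalues. The Zakharov--Faddeev identities \cite{ZF} state that
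\begin{equation}\label{ZF}
\mathcal E_n(\phi)=c_n\int_0^\infty k^{2n+2}\log\frac1{1-|\mathsf R(k)|^2}\,dk+(-1)^nc_n'\sum_l\varkappa_l^{2n+3},\qquad c_n,c_n'>0 .
\end{equation}

Third, let $\lambda_0\le0$ be the bottom of the spectrum. The trace formula of \cite{GHS} states that
\[
\phi(x)=\lambda_0+\int_{\lambda_0}^\infty(1-2\xi(x,\lambda))\,d\lambda,
\]
where $0\le\xi\le1$, and $|1-2\xi(x,k^2)|\le|\mathsf R(k)|$ for $k>0$.

\begin{lemma}\label{line}
For even $m\ge2$ and real, compactly supported $\phi\in H^m(\R)$,
\[
\mathcal E_m(\phi)\ge0,\qquad|\mathcal E_{m-1}(\phi)|\lesssim\mathcal E_m(\phi)^{1-1/m}\mathcal E_0(\phi)^{1/m},\qquad\|\phi\|_{L^\infty}\lesssim\mathcal E_m(\phi)^{2/(2m+3)} .
\]
\end{lemma}

\begin{proof}
By density we may assume that $\phi$ is smooth. The first two claims follow from \eqref{ZF} and H\"older's inequality. For the third, let $b=\mathcal E_m(\phi)^{1/(2m+3)}$. By \eqref{ZF}, $|\lambda_0|\lesssim b^2$ and $\int_0^\infty k^{2m+2}|\mathsf R|^2dk\lesssim b^{2m+3}$. The trace formula and the Cauchy--Schwarz inequality then give
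\[
|\phi(x)|\le2|\lambda_0|+b^2+2\int_b^\infty k|\mathsf R|\,dk\lesssim b^2 .\qedhere
\]
\end{proof}

We transfer this to periodic $q$ by cutting. Put
\[
\ell(x)=\max_{0\le l\le m-1}|q^{(l)}(x)|^{1/(l+2)},\qquad\Lambda=\max_x\ell(x).
\]
Consider an arc $[x_0,x_1]$, and a number $b>0$ with $b\ge\ell(x_0),\ell(x_1)$. Extend $q|_{[x_0,x_1]}$ beyond each endpoint by its Taylor polynomial of degree $m-1$, multiplied by a cutoff at the scale $1/b$. The extension $\phi\in H^m(\R)$ has compact support, and $|\phi^{(l)}|\lesssim b^{l+2}$ on the added pieces for $l\le m$. These pieces therefore contribute $O(b^{\nu-1})$ to the integral of a density of weight $\nu$. In particular, Lemma~\ref{line} gives
\begin{equation}\label{arc}
\int_{x_0}^{x_1}\mathfrak e_m\,dx\ge-Cb^{2m+3},
\end{equation}
with $C$ independent of the arc and of the period.

\begin{lemma}\label{torus}
If $q\in C^\infty(\T)$ is real, $I\ge1$ and $\|q\|_{L^2}\lesssim I$, then $\Lambda^{2m+3}\lesssim|\mathcal E_m(q)|+I^{m+2}$.
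\end{lemma}

\begin{proof}
Suppose that the ratio of the right side to the left side tends to zero along a sequence. Then $\Lambda\to\infty$ and $I/\Lambda^2\to0$. Replace $q$ by $\Lambda^{-2}q(x/\Lambda)$. Now the period tends to infinity, $\max\ell=1$, $\mathcal E_m(q)\to0$, and the mean value of $q^2$ tends to zero.

On any unit interval where $q\to0$ in $L^2$, interpolation gives $q\to0$ in $C^{m-2}$. By the mean value theorem, such an interval contains a point where $\ell=o(1)$. At least one such interval exists. Cut the circle at the resulting point. The extension satisfies $\mathcal E_m(\phi)\to0$, so $q\to0$ uniformly by Lemma~\ref{line}.

Consequently $q\to0$ in $C^{m-2}$, and every unit interval contains a point where $\ell=o(1)$. Also, $|q^{(m-1)}(x_*)|=1$ at some point $x_*$. Choose $x_0\in[x_*-1,x_*]$ and $x_1\in[x_*,x_*+1]$ with $\ell(x_0),\ell(x_1)=o(1)$. Then
\[
\int_{x_0}^{x_1}(q^{(m)})^2\,dx\ge1-o(1).
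\]
Every other monomial of $\mathfrak e_m$ contains a factor $q^{(l)}$ with $l\le m-2$, because $3(m+1)>2m+4$. These monomials are thus $o(1)$. Using \eqref{arc} on the complementary arc, we get $\mathcal E_m(q)\ge1-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{kdv}]
Let $Z(t)=|\mathcal E_m(q(t))|+I^{m+2}$. By Lemma~\ref{torus}, $\Lambda^{2m+3}\lesssim Z$. Hence
\[
1+\Lambda^{2m+1}\lesssim Z^{1-2/(2m+3)}\le Z/I.
\]
Since $\mathcal E_m$ is conserved when $h=0$,
\[
\frac d{dt}\mathcal E_m=\sum_{l=0}^m\int_\T\frac{\partial\mathfrak e_m}{\partial q^{(l)}}\,h^{(l)}\,dx .
\]
The term $l=m$ is $O(I|\eta|)$, after integration by parts. For $1\le l<m$ the coefficient has weight at most $2m+1$, so the term is $O(|\eta|Z/I)$.

For $l=0$, one integration by parts bounds the term by $C|\eta|$ times the supremum, over all arcs, of $|\int_{x_0}^{x_1}\partial\mathfrak e_m/\partial q\,dx|$. Extend $q$ from such an arc to $\phi$, with $b=\Lambda$. By \eqref{arc} on the complementary arc, $\mathcal E_m(\phi)\lesssim Z$. Also $\mathcal E_0(\phi)\lesssim I^2+\Lambda^3$. Lemma~\ref{line} now gives
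\[
\Big|\int_{x_0}^{x_1}\frac{\partial\mathfrak e_m}{\partial q}\,dx\Big|\lesssim|\mathcal E_{m-1}(\phi)|+\Lambda^{2m+1}\lesssim Z^{1-1/m}(I^2+\Lambda^3)^{1/m}+Z/I\lesssim Z/I .
\]
In the last step we used $I^2\le ZI^{-m}$ and $\Lambda^3\lesssim Z^{3/(2m+3)}\le ZI^{-m}$.

Thus $|Z'|\lesssim|\eta|Z/I$, and Gronwall's inequality gives $Z\lesssim I^{m+2}$. Finally,
\[
\|u\|_{m-1}\lesssim\Lambda^{m+1}\lesssim I^{(m+1)(m+2)/(2m+3)}\le I^{1+m/2}.\qedhere
\]
\end{proof}

\subsection{The Kawahara equation}

\begin{proposition}\label{kaw}
Let $j=2$, let $m\ge6$ be a multiple of $3$, and put $X=1+\sup_t\|u(t)\|_2$. Then
\[
\sup_t\|u(t)\|_m\le C_{m,T}\,I\,\min\big\{I^{13/28},\ I^{1/4}+X^{3/8}\big\}^m .
\]
\end{proposition}

\begin{proof}
Use \eqref{multi}, starting from $\sigma_2=k_1^{2m}/2$. Let $\mathsf s_l$ be the elementary symmetric polynomials. On the hyperplane $\mathsf s_1=0$, in three or four variables, we have $\sum k_l^5=-5\mathsf s_2\mathsf s_3$ and $|\mathsf s_2|\asymp|k|^2$.

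The symmetric polynomial $\tilde\sigma_3$ has degree $2m+1$, which is prime to $6$. So it is divisible by $\mathsf s_2\mathsf s_3$, and $\sigma_3$ is a polynomial of degree $2m-4$. Then $\tilde\sigma_4$ is a symmetric polynomial of odd degree, hence divisible by $\mathsf s_3$. It follows that $\sigma_4$ is even, homogeneous of degree $2m-8$, and of class $C^1$.

The symbol $\tilde\sigma_5$ is odd and symmetric, so it vanishes at $(k,-k,0,0,0)$. It is also $C^1$ and homogeneous of degree $2m-7$. Therefore $|\tilde\sigma_5|\lesssim|k_1|^{2m-8}|k_3|$.

Put $R_0=\sup_t\sum|u_k|$ and $R_1=\sup_t\sum|k||u_k|$, and let $F=\|u\|_m^2+\Phi_3(\sigma_3)+\Phi_4(\sigma_4)$. The bounds on the symbols give
\begin{align*}
\big|F-\|u\|_m^2\big|&\lesssim R_0\|u\|_{m-2}^2+R_0^2\|u\|_{m-4}^2,\\
|F'|&\lesssim R_0^2R_1\|u\|_{m-4}^2+|\eta|\big(\|u\|_0+\|u\|_{m-2}^2+R_0\|u\|_{m-4}^2\big).
\end{align*}
Write $\sup_t\|u\|_m=I\Lambda^m$. By interpolation, $\|u\|_{m-l}\lesssim I\Lambda^{m-l}$. Integrating in time and dividing by $I^2\Lambda^{2m}$, we find
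\[
1\lesssim\Lambda^{-2m}+(I+R_0)\Lambda^{-4}+(R_0^2+IR_0+R_0^2R_1)\Lambda^{-8}.
\]
Hence
\begin{equation}\label{Lam}
\Lambda\lesssim(I+R_0)^{1/4}+(R_0^2R_1)^{1/8}.
\end{equation}
As $R_0,R_1\lesssim X$, this gives $\Lambda\lesssim I^{1/4}+X^{3/8}$.

For the other bound, note that $R_0\lesssim I^{3/4}X^{1/4}$ and $R_1\lesssim I^{1/4}X^{3/4}$. The Hamiltonian $\int(\frac12u_{xx}^2-\frac16u^3)$ has derivative $O(I^2|\eta|)$. So $X^2\lesssim I^3+R_0I^2$, which yields $X\lesssim I^{11/7}$. Thus $R_0\lesssim I^{8/7}$ and $R_1\lesssim I^{10/7}$, and \eqref{Lam} gives $\Lambda\lesssim I^{13/28}$.
\end{proof}

\section{Proof of the main result}\label{s7}

By H\"older's inequality, it suffices to prove (i) for $p=\infty$, and (ii) and (iii) for $p=1$.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Choose $r'$ with $\max\{2,s\}<r'<r$. Choose $\theta$ so small that Proposition~\ref{local} applies with the exponent $r'$, and that $r''=r'-3\theta>s$. Let $\eps_0$ be given by that proposition for the time $T/3$.

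Corollary~\ref{small} steers $u^0$ into $\mathbb B_{r'}(\eps_0)$ on $[0,T/3]$. By reversibility, it also gives a state $\tilde u^1\in\mathbb B_{r'}(\eps_0)$ and a control on $[2T/3,T]$ that steers $\tilde u^1$ exactly to $u^1$. Both controls are bounded independently of $u^0$, $u^1$ and $\eps$.

On $[T/3,2T/3]$, use Proposition~\ref{local} with the target $\tilde u^1$ and $N=N_m$. Then
\[
\|u(2T/3)-\tilde u^1\|_0\le N^{-r''},\qquad\|u(2T/3)-\tilde u^1\|_{r''}\le1 .
\]
On the last interval, the solutions issued from these two states stay bounded in $H^{r''}_0$, where $r''>2$. The $L^2$ energy estimate for their difference gives $\|u(T)-u^1\|_0\lesssim N^{-r''}$. By interpolation,
\[
\|u(T)-u^1\|_s\le CN^{s-r''}.
\]
Take the first $N_m$ for which the right side is at most $\eps$. Then $N\lesssim\eps^{-(1+\theta)/(r''-s)}$, while $|\eta|\lesssim N^{2j+\theta}$ and $\sup_t\|u\|_2\lesssim N^\theta$. Taking $r'$ close to $r$ and $\theta$ small proves (i).
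\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
Let $N=\lfloor(M/2\eps)^{1/(r-s)}\rfloor$, and take
\[
u^0=0,\qquad u^1=2MN^{-r}\cos Nx\in\mathbb B_r(M).
\]
Then $\|u^1\|_s\ge2\eps$. So any control with $\|u(T)-u^1\|_s\le\eps$ satisfies $|u_N(T)|\ge\frac12MN^{-r}$, and hence $\|u(T)\|_m\gtrsim N^{m-r}$ for every $m$.

For $j=1$, Proposition~\ref{kdv} gives $N^{m-1-r}\lesssim I^{1+m/2}$. Taking $m$ large proves (ii).

For $j=2$, Proposition~\ref{kaw} gives $N^{m-r}\lesssim I^{1+13m/28}$. Taking $m$ large proves the first bound in (iii). Under the constraint in the definition of $\mathcal C_2^\flat$, we have $X\lesssim N^2$. The same proposition then gives
\[
N^{m-r}\lesssim I^{1+m/4}+IN^{3m/4},
\]
that is, $I\gtrsim\min\{N^{4(m-r)/(m+4)},N^{m/4-r}\}$. Taking $m$ large proves the second bound.
\end{proof}

\end{document}
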